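# Beyond the Footrule: A Dichotomy for Diverse Rank Aggregation under Tame Displacement Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse rank aggregation asks for $k$ optimal consensus rankings that are far apart. Under the Spearman footrule, the sum of their pairwise distances can be maximized in polynomial time [Anonymous, 2026]. We determine how far this result extends among the distances $\sum_i f(|\sigma(i)-\tau(i)|)$ with $f$ nondecreasing and $f(0)=0$. For these distances, finding one consensus is always an assignment problem.

We assume that $f$ is *tame*, meaning that one of its higher-order differences tends to zero. All powers and all concave or bounded functions are tame. For every fixed $k\ge2$ we prove a dichotomy. The problem is polynomial for nonnegative combinations of the footrule and Hamming distances, and for multiples of Spearman's rho. It is NP-hard in every other case. Thus, unless P = NP, the tractable powers $x^\gamma$ are exactly $\gamma\in\{0,1,2\}$, and a power other than $1$ that is not an even integer admits no PTAS.

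Under the same assumption, we rule out a PTAS for Kendall–tau diversity among footrule-optimal aggregates, already for two rankings. When diversity among these aggregates is measured by a fixed metric on tiers of positions, the tractable metrics are exactly the tree metrics.

## 1 Introduction

A set of rankings often has many optimal consensuses, and a user may want to see several that differ substantially. Anonymous (2026) studied this task under the Spearman footrule. Their exact algorithm for *sum dispersion*, the total pairwise distance of $k$ optimal aggregates, reduces the problem to one matching computation. For $k=2$ the objective is called the *diameter*.

The footrule belongs to a large family of distances that charge $f(x)$ when a candidate moves by $x$ positions. The family contains the Hamming distance, Spearman's rho ($f(x)=x^2$), and truncated distances that cap the charge for a long move. For each member, the optimal aggregates are the perfect matchings of a bipartite graph, exactly as for the footrule (Dwork et al., 2001). Diverse bipartite matchings can also be found efficiently under the Hamming distance (Fomin et al., 2024; Hanaka et al., 2022). One might therefore expect the exact algorithm to extend to the whole family.

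The closest hardness results do not contradict this expectation. They concern the minimum pairwise distance for $k\ge3$, or near-optimal aggregates (Anonymous, 2026), or non-bipartite matchings (Fomin et al., 2024). Under Kendall–tau, even one aggregate is hard to find (Bartholdi et al., 1989). Appendix A discusses further related work.

This leaves the question that we address: for which distances can optimal aggregates of maximum sum dispersion be found efficiently?

**Our contributions.** We classify all tame functions $f$ for every fixed $k\ge2$ (Corollary 4.2). In the table, the same distance is used for aggregation and for diversity, and "no PTAS" assumes P ≠ NP.

| $f(x)$ for $x\ge1$ | Sum dispersion |
|---|---|
| $ax+b$ with $a,b\ge0$ | polynomial |
| $cx^2$ | polynomial |
| $x^\gamma$, where $\gamma>0$ is neither $1$ nor an even integer | NP-hard, no PTAS |
| bounded and not constant | NP-hard, no PTAS |
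| any other tame function | NP-hard |

The hardness results are the main contribution. The algorithms are short extensions of known ones.

*Two reasons for tractability.* The first two rows are easy for different reasons. In the first, the distance between positions is a tree metric. In the second, the optimal aggregates differ only in how they break Borda ties. To separate the two reasons, we allow one function $g$ for aggregation and another function $f$ for diversity. If $g$ is tame and neither reason applies, the problem is NP-hard, with no tameness assumption on $f$ (Theorem 4.1). For example, it is NP-hard to find two footrule-optimal aggregates that are farthest apart in Spearman's rho.

*Kendall–tau diversity.* Anonymous (2026) test experimentally whether their footrule-optimal outputs are also diverse under Kendall–tau. Their algorithm is a $1/2$-approximation for that objective, by the inequality of Diaconis & Graham (1977). We show that no PTAS exists for any fixed $k\ge2$ unless P = NP (Theorem 5.1).

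*Tree metrics.* Suppose that positions are grouped into tiers, and that diversity among footrule-optimal aggregates is measured by a fixed metric on the tiers. Tree metrics give polynomial problems, and no other metric admits a PTAS unless P = NP (Theorem 5.2).

## 2 Preliminaries

Let $\mathcal S_d$ be the set of rankings of the candidates $[d]$, and let $\sigma(i)$ be the position of candidate $i$. Write $\Delta f(x)=f(x+1)-f(x)$.

**Definition 2.1 (Loss).** A *loss* is a nonzero nondecreasing function $f:\mathbb Z_{\ge0}\to\mathbb R$ with $f(0)=0$. It defines
$$D_f(\sigma,\tau)=\sum_{i\in[d]}f(|\sigma(i)-\tau(i)|).$$
The loss is

- *affine* if $f(x)=ax+b$ for all $x\ge1$, with $a,b\ge0$;
- *quadratic* if $f(x)=cx^2$;
- *tame* if $\Delta^mf(x)\to0$ as $x\to\infty$ for some $m\ge1$.

Bounded losses are tame with $m=1$, concave losses with $m=2$, and $x^\gamma$ with any $m>\gamma$. The power $\gamma=0$ stands for the Hamming distance.

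**Definition 2.2 (Diverse rank aggregation).** For a multiset $S$ of rankings, let $\mathcal O^g_S$ be the set of minimizers of $\sum_{\pi\in S}D_g(\sigma,\pi)$. Given $S$, the problem $\mathrm{Div}_k(g,f)$ asks for $\sigma_1,\dots,\sigma_k\in\mathcal O^g_S$, not necessarily distinct, that maximize $\sum_{a<b}D_f(\sigma_a,\sigma_b)$.

**Conventions.** The losses are fixed. A loss that agrees with a polynomial on $x\ge1$ is assumed to have rational coefficients. A loss is *computable* if its values are rational and can be found in time polynomial in $x$. Our reductions never evaluate a loss, so the hardness results also cover irrational powers. Constants may depend on $k$ and on the losses.

**Known facts.** By König's theorem, a regular bipartite multigraph decomposes into perfect matchings in polynomial time. We also use two facts from Anonymous (2026).

- **(F1)** The optimal assignments are exactly the perfect matchings of the graph of edges that are tight for an optimal dual solution. This is their Lemma B.1, whose proof works for arbitrary costs.
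- **(F2)** Given a bipartite graph on $d$ candidates and $d$ positions that has a perfect matching, one can construct in polynomial time a multiset of rankings whose footrule-optimal aggregates are exactly its perfect matchings. This is their Lemma G.6.

## 3 Exact Algorithms for Max-Sum Dispersion

**Theorem 3.1.** *The following problems are solvable in time polynomial in $|S|$, $d$ and $k$.*

*(a) $\mathrm{Div}_k(g,f)$ for computable $g$ and affine $f$. More generally, the distance between positions may be their distance in any given tree with nonnegative rational edge lengths.*

*(b) $\mathrm{Div}_2(g,f)$ for quadratic $g$ and computable $f$, and $\mathrm{Div}_k(g,f)$ when both losses are quadratic.*

**Algorithm description.** For (a), each candidate sends $k$ units of flow through its own copy of the tree to its admissible positions. The dispersion is a separable concave function of this flow, as in Hanaka et al. (2022). For (b), we treat each class of tied Borda scores separately. The proofs are in Appendix B.

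## 4 Hardness for the Remaining Losses

**Theorem 4.1.** *Fix $k\ge2$, a tame loss $g$ that is not quadratic, and a loss $f$ that is not affine.*

*(a) $\mathrm{Div}_k(g,f)$ is NP-hard.*

*(b) If, in addition, $g$ is not an even polynomial and $f$ is bounded or a power, then $\mathrm{Div}_k(g,f)$ has no PTAS unless P = NP.*

Together with Theorem 3.1, this gives the classification.

**Corollary 4.2 (Dichotomy).** *For every tame loss $f$ and every fixed $k\ge2$, the problem $\mathrm{Div}_k(f,f)$ is polynomial if $f$ is affine or quadratic, and NP-hard otherwise. For computable losses $f,g$ with $g$ tame, the diameter problem $\mathrm{Div}_2(g,f)$ is polynomial if $f$ is affine or $g$ is quadratic, and NP-hard otherwise.*

The proof has three steps.

1. A non-affine loss yields a gadget with four states in which one pairing, $\{1,2\}$ with $\{3,4\}$, has strictly larger total distance than the other two. Diverse rankings then prefer to use the states $\{1,2\}$ or the states $\{3,4\}$, so the gadget stores a bit.
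2. We connect the gadgets to constraints by long chains of candidates, whose displacements also add to the dispersion. Since $f$ is arbitrary, we cannot estimate these contributions. We make them cancel exactly by giving competing chains the same multiset of step lengths.
3. We construct input rankings whose optimal aggregates are the configurations of this network. The construction behind (F2) uses the fact that the second difference of $|x|$ is supported at one point. For a general $g$, we combine translates of a higher difference into an approximate point mass and absorb the errors into dual prices. Even polynomials need a separate argument.

Appendix C develops the network, and Appendix D proves the theorem.

## 5 Other Diversity Measures on Footrule Aggregates

We now keep the footrule for aggregation, and consider two diversity measures that are not of the form $D_f$.

**Theorem 5.1.** *For every fixed $k\ge2$, maximizing the sum of pairwise Kendall–tau distances of $k$ footrule-optimal aggregates has no PTAS unless P = NP.*

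Next, fix a rational metric $\delta$ on $[q]$. Let the input also divide the positions into $q$ consecutive, possibly empty, *tiers*. Define the distance between rankings as $\sum_i\delta(\operatorname{tier}(\sigma(i)),\operatorname{tier}(\tau(i)))$.

**Theorem 5.2.** *If $\delta$ is a tree metric, the sum dispersion of $k$ footrule-optimal aggregates under this distance can be maximized in polynomial time. Otherwise, for every fixed $k\ge2$, the problem has no PTAS unless P = NP.*

Both proofs reuse the network of Appendix C and are given in Appendix E.

## 6 Conclusion

Among tame losses, and assuming P ≠ NP, the exact tractability of sum dispersion extends from the footrule to its nonnegative combinations with the Hamming distance, to Spearman's rho, and no further.

Several questions remain. For the even powers $\gamma\ge4$ we prove NP-hardness but do not exclude a PTAS. We do not classify non-tame aggregation losses, or min dispersion for $k\ge3$. Finally, our hard instances use polynomially many input rankings, and it would be interesting to know whether a constant number suffices.

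## A Other Related Work

Engelhardt & Büsing (2026) survey diverse optimization. Arrighi et al. (2021) give parameterized algorithms for diverse Kemeny rankings, and Chakraborty et al. (2026) study diverse Hamming medians of strings. Ćustić et al. (2014) study how the norm affects the complexity of three-dimensional assignment with perimeter costs.

Tree metrics are characterized by the four-point condition (Buneman, 1974), and their link to discrete convexity is well known (Hirai & Murota, 2004). Related conditions govern tractability for valued constraints (Cooper & Živný, 2011) and for path packing (Hirai & Pap, 2014). The idea that a constraint violating an exchange property can simulate fan-out appears in Feder (2001). Our wires are a variant of the path gadgets in Lemma G.5 of Anonymous (2026), and Lemma D.3 adapts a step in the proof of their Lemma G.6.

## B Analysis of the Exact Algorithms

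*Proof of Theorem 3.1.* (a) An affine loss is a tree distance. Take a path on $d$ nodes with edge lengths $a$, and attach position $p$ to the $p$th node by an edge of length $b/2$.

Given any tree, make one rooted copy for each candidate $i$, with supply $k$ at the root and edges directed away from it. For each tight edge $(i,p)$ in (F1), join the node of $p$ in this copy to a sink $p$ with demand $k$. By König's theorem, the integral flows are exactly those obtained by superposing $k$ optimal aggregates.

A tree edge of length $\ell$ that carries $z$ units separates $z(k-z)$ pairs, so it contributes $\ell z(k-z)$ to the dispersion. Replace it by $k$ unit arcs with the nonincreasing profits $\ell(k+1-2j)$, $j\in[k]$. The first $z$ of these sum to $\ell z(k-z)$. A maximum-profit integral flow therefore solves the problem.

(b) For quadratic $g$, the cost of $\sigma$ is a constant minus a positive multiple of $\sum_i\sigma(i)\sum_{\pi\in S}\pi(i)$. The optimal aggregates thus sort the candidates by $\sum_\pi\pi(i)$ and break ties arbitrarily. Relabeling tied candidates preserves $D_f$ and acts transitively on these aggregates. For $k=2$ we may therefore fix $\sigma_1$ and find $\sigma_2$ by a maximum-weight assignment.

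Now let $f$ be quadratic as well. Identify a tie class, and also its positions, with $\{0,\dots,m-1\}$. With $T_i=\sum_a\sigma_a(i)$,
$$\sum_{a<b}(\sigma_a(i)-\sigma_b(i))^2=k\sum_a\sigma_a(i)^2-T_i^2 .$$
The sums over $i$ of the first term and of $T_i$ are fixed. It suffices to make the integers $T_i$ differ by at most one.

Pairs of mutually reversed orders add the same amount to every $T_i$. For odd $k$ we also need one triple, and we use a classical construction. Let $h=\lfloor m/2\rfloor$, $\sigma_1(i)=i$ and $\sigma_2(i)=(i+h)\bmod m$. In sorted order, the sums $\sigma_1(i)+\sigma_2(i)$ are $h,h+1,\dots,3h$ for odd $m$, and $h,h,h+2,h+2,\dots$ for even $m$. Let $\sigma_3$ order the candidates by decreasing sum. The totals then differ by at most one. ∎

## C From Bisection to Diverse Assignments

Fix $k\ge2$ and put $r=k+2$.

### C.1 A bisection problem

A *bisection instance* consists of a set $V=[N]$ and four partitions $P_1,\dots,P_4$ of $V$ into blocks of size $2k$. A set $U\subseteq V$ *bisects* a block $B$ if $|U\cap B|=k$.

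**Lemma C.1.** *For some constant $\varepsilon>0$, it is NP-hard to distinguish* yes *instances, in which some $U$ bisects every block, from* no *instances, in which every $U$ fails to bisect at least $\varepsilon N$ blocks.*

*Proof.* We apply Theorem 3.6 of Jonsson et al. (2009) to the Boolean not-all-equal relation. It gives constants $\varepsilon_0>0$ and $\omega$ such that the following is NP-hard. Given $M$ ternary not-all-equal clauses, with each variable in at most $\omega$ clauses, decide whether all can be satisfied or every assignment violates at least $\varepsilon_0M$ of them.

For each clause $(x,y,z)$, introduce fresh variables $u,u',v$ and two lists of length $2k$. The first list has $k$ copies each of $u$ and $u'$. The second has $x,y,z,v$ and $k-2$ copies each of $u$ and $u'$. Both lists have exactly $k$ true entries if and only if $u\ne u'$ and $x+y+z+v=2$. This can be arranged exactly when the clause is satisfied.

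Create an element for each list entry, and put the lists into $P_1$. For every two consecutive occurrences $e,e'$ of a variable, create a set $Y$ of $2k-1$ new elements. Put $Y\cup\{e\}$ into $P_2$ and $Y\cup\{e'\}$ into $P_3$. These two blocks can both be bisected exactly when $U$ contains both or neither of $e,e'$.

Finally, take $2k$ disjoint copies of this construction. For each $t\in[4]$ and each element not yet covered by $P_t$, add its $2k$ copies to $P_t$ as a block. Then $N=O(M)$.

If the clauses are satisfiable, use a bisecting set in $k$ of the copies and its complement in the other $k$. Conversely, given $U$, consider one copy and assign each variable the value of its first occurrence. A clause is satisfied if its two lists and all blocks linking the occurrences of their variables are bisected. Each block concerns at most $\omega$ clauses. In the unsatisfiable case, at least $\varepsilon_0M/\omega$ blocks are therefore not bisected. ∎

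Add arbitrary partitions $P_5,\dots,P_r$ of $V$ into blocks of size $k$. We regard blocks of different partitions as distinct, so there are $N$ blocks in total. Let $B(i,t)$ be the block of $P_t$ that contains $i$.

A map $s:V\to[r]$ is *valid* if, for every $t$, each block of $P_t$ contains exactly one $i$ with $s(i)=t$. Valid maps are the perfect matchings of the incidence graph between elements and blocks. One always exists, because the weights $1/|B|$ form a fractional perfect matching.

### C.2 The network

A *core* is a tree in which every edge joins a candidate to a position, called an *option* of that candidate. Every position has degree one or two. Positions of degree one are *terminals*, and the others are *inner*. Counting edges shows that a core with $c$ candidates has $c-1$ inner positions.

For each terminal $t$, there is exactly one way to place the candidates on their options so that they fill $t$ and all inner positions. Indeed, root the tree at $t$ and let each candidate take its parent. We call this placement *state $t$*.

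Take a core whose terminals are labeled $1,\dots,r$. The *network* has a copy of the core for each $i\in V$, and a new position, called a *hub*, for each block. For each pair $(i,t)$ it also has a *wire* $p_0,p_1,\dots,p_\ell$, where

- $p_0$ is terminal $t$ of copy $i$;
- $p_\ell$ is the hub of $B(i,t)$;
- the other $p_j$ are new positions.

For each $j\in[\ell]$ there is a new candidate with options $\{p_{j-1},p_j\}$. A *configuration* is a bijection from candidates to positions that respects the options.

**Lemma C.2.** *Configurations correspond bijectively to valid maps $s$. Copy $i$ is in state $s(i)$. The candidates of wire $(i,t)$ all take their second option if $s(i)=t$, and all take their first option otherwise.*

*Proof.* Only core candidates can fill inner positions, so each copy fills exactly one of its terminals. If it fills $p_0$, the candidates of that wire are pushed forward one by one, and the last takes the hub. Otherwise the first wire candidate must fill $p_0$, the second must fill $p_1$, and so on. Each hub is filled exactly once if and only if $s$ is valid. ∎

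### C.3 Switches

A *count vector* is a vector $n\in\mathbb Z_{\ge0}^r$ with sum $k$. Let $n^+$ and $n^-$ be the indicator vectors of $\{1,2,5,\dots,r\}$ and $\{3,4,5,\dots,r\}$. For a symmetric $r\times r$ matrix $\kappa$ with zero diagonal, put
$$Q(n)=\sum_{s<t}\kappa_{st}n_sn_t .$$

**Definition C.3.** The matrix $\kappa$ is a *switch with margin* $\theta>0$ if there is an affine function $\Lambda$ such that $Q(n^\pm)=\Lambda(n^\pm)$, and $Q(n)\le\Lambda(n)-\theta$ for every other count vector.

**Lemma C.4.** *Suppose that*
$$\kappa_{12}+\kappa_{34}>\max\{\kappa_{13}+\kappa_{24},\ \kappa_{14}+\kappa_{23}\}.\tag{1}$$
*Then there is $u_0$ such that the off-diagonal entries $\kappa_{st}+u_s+u_t$ form a switch whenever all $u_t\ge u_0$.*

*Proof.* For distinct $s,t\in[4]$, let $q_{st}$ be the value of $Q$ at the indicator of $\{s,t,5,\dots,r\}$. It has the form $\kappa_{st}+a_s+a_t+\text{const}$, so $q$ also satisfies (1). Set
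$$\lambda_1,\lambda_2=\frac{q_{12}}2\pm x,\qquad \lambda_3,\lambda_4=\frac{q_{34}}2\pm y,$$
where $x+y=(q_{13}-q_{24})/2$ and $x-y=(q_{14}-q_{23})/2$.

The difference $q_{st}-\lambda_s-\lambda_t$ is zero for the pairs $12$ and $34$. For $13$ and $24$ it equals $(q_{13}+q_{24}-q_{12}-q_{34})/2<0$. It is likewise negative for $14$ and $23$. Let
$$\Lambda(n)=\sum_{t\le4}\lambda_tn_t+C\sum_{t\ge5}(1-n_t).$$
For large $C$, the function $Q-\Lambda$ vanishes at $n^\pm$ and is negative at all other 0/1 count vectors.

Adding the $u_t$ increases $Q$ by
$$\sum_tu_tn_t(k-n_t)=(k-1)\sum_tu_tn_t-\sum_tu_tn_t(n_t-1).$$
We add the linear part to $\Lambda$. The last sum vanishes on 0/1 vectors and is at least $2u_0$ on all others. There are finitely many count vectors, so a large $u_0$ suffices. ∎

For a tuple $s_1,\dots,s_k$ of valid maps, let $n^i_t=|\{a:s_a(i)=t\}|$. Call $i$ *bad* if $n^i\notin\{n^+,n^-\}$.

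**Lemma C.5.** *Let $\kappa$ be a switch with margin $\theta$, and let $W_B\ge0$ for each block $B$. Define*
$$\operatorname{dist}(s,s')=\sum_{i:\,s(i)\ne s'(i)}\big(\kappa_{s(i)s'(i)}+W_{B(i,s(i))}+W_{B(i,s'(i))}\big).\tag{2}$$
*Suppose that a $k$-tuple of valid maps maximizes $\sum_{a<b}\operatorname{dist}(s_a,s_b)$ up to an additive error smaller than $\theta\varepsilon N/4$. Then it has fewer than $\varepsilon N/4$ bad elements in a yes instance, and at least $\varepsilon N/4$ in a no instance.*

*Proof.* A tuple with $j$ bad elements has value
$$\sum_i\Big(Q(n^i)+\sum_tW_{B(i,t)}\,n^i_t(k-n^i_t)\Big)\le\sum_i\Big(\Lambda(n^i)+(k-1)\sum_tW_{B(i,t)}\,n^i_t\Big)-\theta j,$$
with equality if $j=0$. Validity gives $\sum_{i\in B}n^i_t=k$ for every $B\in P_t$. The right side is therefore $\Theta-\theta j$, where $\Theta$ does not depend on the tuple.

Suppose that $U$ bisects all blocks of $P_1,\dots,P_4$. Put $n^i=n^+$ for $i\in U$ and $n^i=n^-$ otherwise. Join $i$ to $B(i,t)$ whenever $n^i_t=1$. This bipartite graph is $k$-regular, so it decomposes into $k$ valid maps with no bad element. The optimum is then $\Theta$, which proves the first claim.

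For any tuple, the set $U=\{i:n^i=n^+\}$ bisects every block of $P_1,\dots,P_4$ that has no bad element. Each element lies in four such blocks. In a no instance, therefore, $4j\ge\varepsilon N$. ∎

## D Hardness for Displacement Distances

### D.1 A core for every non-affine loss

We now take the positions of a core to be integers. Let $\kappa_{st}$ be the total loss, under $f$, between states $s$ and $t$. Call a set *simple* if it is a union of two sets, each consisting of one integer or of two consecutive integers.

**Lemma D.1.** *If $f$ is not affine, there is a core with $r$ terminals and simple option sets whose matrix $\kappa$ is a switch.*

*Proof.* We first find a core with four terminals that satisfies (1).

*Case 1: $f(y)+f(y+2)\ne2f(y+1)$ for some $y\ge1$.* Take one candidate with options $\{0,1,y+1,y+2\}$. The three pairings of its terminals have total distances
$$2f(1),\qquad 2f(y+1),\qquad f(y)+f(y+2).$$
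The last two differ, and by monotonicity neither is smaller than the first. The maximum is thus unique, and a suitable labeling gives (1).

*Case 2: there is no such $y$.* Then $f(x)=ax+b$ for $x\ge1$, with $a\ge0$. Since $f$ is not affine, $b<0$. Take two candidates with options $\{-1,0,2\}$ and $\{-2,0,1\}$. Label the terminals $-1,2,-2,1$ by $1,2,3,4$. Then $\kappa_{12}+\kappa_{34}=2f(3)=6a+2b$. Each of the other two pairings has total $2f(1)+2f(2)=6a+4b$, so (1) holds.

To *extend* a terminal $p$ with label $t$, add a candidate with options $\{p,p'\}$ or $\{p,p',p'+1\}$, where $p'$ lies to the right of all existing positions. The label $t$ passes to $p'$, and $p'+1$, if present, receives a new label. Among the old labels, this adds $f(p'-p)$ to every $\kappa_{st}$ with $s\ne t$ and changes nothing else. In particular, it preserves (1).

Use $k-2$ extensions of the second kind to obtain $r$ terminals. For all large $p'$, the value $f(p'-p)$ is at least a fixed positive number. Repeated extensions of the first kind therefore add an arbitrarily large $u_t$ at each terminal, and Lemma C.4 applies. ∎

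Translate this core so that its positions lie in $\{0,\dots,w\}$. It has constant size.

### D.2 Placing the network on a line

We describe a position by a *column* $z\ge1$ and an *offset* $o\in\{0,\dots,w\}$. Copy $i$ of the core lies in column $2i$, with its core positions as offsets. Every position of a wire $(i,t)$, including its hub, has the offset of terminal $t$.

Number the blocks $1,\dots,N$, and put $H=2kN+1$ and $K=4^kN$. Consider block number $\beta$, with members $i_1,\dots,i_m$, where $2\le m\le2k$. Let
$$h_j=H(K+\beta)2^{j-1}\qquad(j\in[m]).$$
The wire of $i_e$ starts in column $2i_e$ and goes through the indices $j=e,\dots,m,1,\dots,e-1$. For each index it takes two steps. The first has length $h_j$ and goes right. The second has length $i_j$, and goes left if $j=e$ and right otherwise.

**Lemma D.2.** *The wires of a block end in a common column and have the same multiset of step lengths. Distinct network positions receive distinct column–offset pairs. The largest column is $Z=O(N^2)$.*

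*Proof.* Every wire of the block ends in column $\sum_jh_j+\sum_ji_j$, and its step lengths are the $h_j$ and the $i_j$.

Every column on such a wire has the form $H(K+\beta)\nu+\rho$ with $1\le\rho<H$ and $0\le\nu<2^m$. The binary digits of $\nu$ record which steps $h_j$ have been taken. Since $\beta\nu<K$, the column determines $\nu$, and it determines $\beta$ when $\nu>0$. The value $\nu=0$ occurs only at the terminal, and columns with $\nu>0$ exceed $2N$.

If $0<\nu<2^m-1$, the digits form a proper cyclic interval, which determines $e$. The two columns of that wire with this $\nu$ differ by some $i_j\ne0$. If $\nu=2^m-1$, the columns are that of the hub and, for each $e$, the column $i_{e-1}$ to its left, with the index taken cyclically. These are all distinct. Finally, $Z=O(HK)$. ∎

Let $R\ge0$ and $L>2w$ be constants, chosen in Lemma D.5. Let the *scale* $\Gamma$ be either $1$ or $L(Z+1)$. Put $d=2R+L(Z+1)+\Gamma w$, and place the pair $(z,o)$ at position
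$$R+Lz+\Gamma o.$$
At either scale this placement is injective. Two network positions are at distance at most $w$ or at least $L-w$.

The first $R$ and the last $R$ positions form the *border*, which is at distance at least $L$ from the network. Add $2R$ *border candidates*, whose options are all the border positions. For every remaining position, add a *filler* candidate with that position as its only option. A ranking is *feasible* if it respects all options.

### D.3 From options to rank aggregation

Write $\hat g(x)=g(|x|)$ for $x\in\mathbb Z$.

**Lemma D.3.** *Let $X$ be a nonzero integer $d\times d$ matrix with zero row sums, and let $\mu=\max|X_{iq}|$. In time polynomial in $d$ and $\mu$, one can construct $S$ such that $\mathcal O_S^g$ is the set of minimizers of*
$$\sum_i\sum_qX_{iq}\,\hat g(\sigma(i)-q).$$

*Proof.* The matrix $A_{iq}=2d\mu+dX_{iq}-\sum_jX_{jq}$ is nonnegative, and all its row and column sums equal $2d^2\mu$. Decompose it into permutation matrices, and let $S$ consist of the corresponding rankings. The cost of placing $i$ at $x$ is
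$$\sum_qA_{iq}\,\hat g(x-q)=d\sum_qX_{iq}\,\hat g(x-q)+(\text{a function of $x$ alone}).$$
The last term contributes the same total to every ranking. ∎

Call a function *available* if it has the form $\sum_qX_q\,\hat g(x-q)$, with finitely many nonzero rational coefficients that sum to zero.

**Lemma D.4.** *Let $g$ be tame and not an even polynomial. For every $\eta>0$ there are bounded available functions $\psi$ and $\psi^*$ such that:*

*(i) $\psi$ is even and tends to zero at infinity, and $|\psi(x)-\mathbf 1[x=0]|\le\eta$ for $|x|\le w$;*

*(ii) $\psi^*(0)>\sup_{x\ne0}\psi^*(x)$.*

*Proof.* Let $\varphi=\Delta^m\hat g$, with $m$ as in the definition of tameness. It is nonzero, since otherwise $\hat g$ would be an even polynomial. It satisfies $\varphi(-x-m)=(-1)^m\varphi(x)$, so it tends to zero in both directions. Let $\mathcal V$ be the rational span of its translates. The space $\mathcal V$ is closed under reflection, and its members are available and tend to zero.

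We claim that for every finite $J\subset\mathbb Z$, the restrictions of the members of $\mathcal V$ are dense in $\mathbb R^J$. Otherwise some nonzero vector $(c_x)_{x\in J}$ satisfies $\sum_xc_x\varphi(x+j)=0$ for all $j\in\mathbb Z$. Then $\varphi$ obeys a linear recurrence, so its translates span a finite-dimensional complex space. The shift has an eigenvector in this space, which is a nonzero multiple of $x\mapsto\lambda^x$ with $\lambda\ne0$. That function does not tend to zero in both directions, a contradiction.

For (i), apply the claim with $J=\{-w,\dots,w\}$ and average the result with its reflection.

For (ii), choose the sign of $\varphi$ so that it takes a positive value. Its maximum is attained on a finite set $J$, and outside $J$ it is smaller by a fixed amount. Add a small rational multiple of a member of $\mathcal V$ whose restriction to $J$ has a unique maximum. Then translate that maximum to $0$. ∎

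**Lemma D.5.** *Let $g$ be tame and not quadratic. If $g$ is an even polynomial, assume that $\Gamma=1$. For suitable constants $R$ and $L$, one can construct in polynomial time a multiset $S$ such that $\mathcal O^g_S$ is exactly the set of feasible rankings.*

*Proof.* Let $O_i$ be the option set of candidate $i$. Feasible rankings exist by Lemma C.2.

*Even polynomials.* Here $\hat g$ has degree $D\ge4$. Take $R=0$ and $L=2w+1$. Every $O_i$ is simple. There is thus a monic quartic $F_i$ that is nonnegative on $\mathbb Z$ and vanishes exactly on $O_i$, namely a product of two factors of the form $(x-p)^2$ or $(x-p)(x-p-1)$. The feasible rankings are the minimizers of $\sum_iF_i(\sigma(i))$. They remain the minimizers when we subtract $x^4$ from every $F_i$.

For $j=0,1,2,3$, the polynomial $(\Delta^{D-j}\hat g)(x-D-1)$ has degree exactly $j$. It is available and uses only indices $q\in[D+1]$. We may assume that $d>D$. Each cubic $F_i(x)-x^4$ is a rational combination of these four polynomials, with polynomially bounded coefficients and a constant common denominator. Clear the denominator and apply Lemma D.3.

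*All other losses.* Let the core have $c$ candidates, put $\eta=1/(26c)$, and take $\psi,\psi^*$ from Lemma D.4. Choose $R\ge1$ so that both use only indices $|q|\le R$. Choose $L>2w$ so that $|\psi(x)|\le\eta$ for $|x|\ge L-w$.

Define the *reward* for placing a candidate at position $x$ as follows:

- a network candidate $i$ receives $\phi_i(x)=\sum_{o\in O_i}\psi(x-o)$;
- the filler of position $p$ receives $Cd\,\psi^*(x-p)$, for a large constant integer $C$;
- a border candidate receives $0$.

These functions are available. They use only indices $q\in[d]$, because the translates are centered outside the border. Their coefficients are $O(d)$ and have a constant common denominator. By Lemma D.3, applied to the negated rewards, it suffices to show that the feasible rankings are exactly those of maximum reward.

The total reward of the non-fillers varies by $O(d)$. For large $C$, property (ii) therefore forces every filler into its own position. Only the network and border positions remain.

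Let $i$ be a network candidate. Since $|O_i|\le4$, we have $|\phi_i(x)-1|\le4\eta$ on $O_i$, and $|\phi_i(x)|\le4\eta$ at all other remaining positions. We assign *prices* $v$ to the remaining positions in three steps.

1. Give one position of the core price zero. Propagate prices along the tree so that $\phi_i-v$ is constant on $O_i$ for every core candidate $i$. Each candidate changes the price by at most $8\eta$, so $|v|\le8c\eta$. The copies of the core are translates of each other, so the same prices work in all of them.
2. Give every position of a wire $(i,t)$ the price of terminal $t$. This is consistent at the hubs. Since $\psi$ is even, a wire candidate has equal rewards at its two options, which also have equal prices.
3. Give every border position the price $-(8c+1)\eta$, which is lower than all other prices.

For each network candidate, $\phi_i-v$ is now constant on $O_i$, where it is at least $1-(8c+4)\eta$. At the other remaining positions it is at most $(8c+5)\eta$, which is strictly smaller. For a border candidate, reward minus price is maximized exactly on the border.

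Thus every non-filler maximizes reward minus price exactly on its options. The prices contribute the same total to every ranking that keeps the fillers in place. Since a feasible ranking exists, the maximizers are exactly the feasible rankings. ∎

### D.4 Completing the reduction

*Proof of Theorem 4.1.* Given a bisection instance, build the network from the core of Lemma D.1 and apply Lemma D.5. An optimal aggregate then consists of a valid map and an independently chosen arrangement of the border candidates.

(a) Take $\Gamma=1$. By Lemmas C.2 and D.2, the network candidates contribute exactly (2) to $D_f$, with
$$W_B=\sum_{j=1}^m\big(f(Lh_j)+f(Li_j)\big).$$
The border contributes a separate term, and the fillers contribute nothing. An optimal tuple of aggregates therefore gives an optimal tuple of valid maps. By Lemma C.5, counting its bad elements solves the NP-hard problem of Lemma C.1.

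(b) There are $O(N)$ candidates other than fillers. If $f$ is bounded, take $\Gamma=1$. The optimum is then $O(N)$, while Lemma C.5 tolerates an additive error of order $N$.

If $f(x)=x^\gamma$, take $\Gamma=L(Z+1)$. This multiplies $\kappa$ and its margin by $\Gamma^\gamma$, and the network candidates still contribute (2). Since $d=O(\Gamma)$, the optimum is $O(N\Gamma^\gamma)$, while Lemma C.5 tolerates an error of order $N\Gamma^\gamma$.

In both cases, a $(1-\xi)$-approximation for a sufficiently small constant $\xi>0$ distinguishes yes instances from no instances. ∎

## E Hardness for Kendall–tau and Tier Distances

In this appendix the core is a single candidate with $r$ options. By (F2), the configurations of any placement of the network on $[d]$ can be made the footrule-optimal aggregates.

*Proof of Theorem 5.1.* Let $M=N^2$. Give each $i\in V$ an interval of $2rM$ positions, and put all hubs after these intervals. Split the interval of $i$ into $2r$ runs of length $M$, named in order
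$$X_3,\ X_1,\ Y_3,\ X_4,\ Y_1,\ Y_4,\ X_2,\ Y_2,\ X_5,\ Y_5,\ \dots,\ X_r,\ Y_r .$$
Let $x_1<\dots<x_M$ and $y_1<\dots<y_M$ be the positions of $X_t$ and $Y_t$. The wire $(i,t)$ is $x_1,y_1,x_2,y_2,\dots,x_M,y_M$, followed by its hub.

Call the core candidates and the last candidate of each wire *exceptional*. There are $O(N)$ of them and $d=O(NM)$, so they belong to $O(N^2M)$ pairs.

Group the other candidates by the run that contains their first option. Each group has $M$ or $M-1$ members, always lies in one run, and keeps its internal order. In state $t$, the groups of $X_t$ and $Y_t$ exchange runs, and all other groups stay where they are.

Let $I_t$ be the set of pairs of groups that this exchange inverts, and put $\kappa_{st}=|I_s\triangle I_t|$. The Kendall–tau distance between the configurations $s$ and $s'$ is
$$M^2\sum_i\kappa_{s(i)s'(i)}+O(N^2M)=M^2\Big(\sum_i\kappa_{s(i)s'(i)}+O(1)\Big).\tag{3}$$

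Numbering the runs from left to right, we have
$$I_3=\{12,13,23\},\qquad I_1=\{23,24,25,35,45\},\qquad I_4=\{45,46,56\}.$$
Every other $I_t$ is a single pair that belongs to no other set. Hence
$$Q(n)=\sum_t|I_t|\,n_t(k-n_t)-2n_1(n_3+n_4).$$
We can write this as $\Lambda(n)-E(n)$, where $\Lambda$ is affine and
$$E(n)=\sum_{t\le4}|I_t|\,n_t(n_t-1)+\sum_{t\ge5}(n_t-1)^2+2n_1(n_3+n_4)+\frac{n_2-n_1}{2k}.$$

The first three terms are nonnegative integers. They all vanish only at the indicators of $\{s,t,5,\dots,r\}$ with $st\in\{12,34,23,24\}$. The last term is zero for $12$ and $34$, equals $1/(2k)$ for $23$ and $24$, and is always at least $-1/2$. Thus $\kappa$ is a switch with margin $1/(2k)$.

By (3), a $(1-\xi)$-approximate tuple maximizes the objective of Lemma C.5, with all $W_B=0$, up to an error $O(\xi N+1)$. For a small constant $\xi$ and large $N$, this distinguishes yes instances from no instances. ∎

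*Proof of Theorem 5.2.* Tree metrics are covered by Theorem 3.1(a). A metric is a tree metric exactly when, for any four points, the largest of the three pairing sums is attained at least twice (Buneman, 1974). If $\delta$ is not a tree metric, there are therefore tiers $z_1,\dots,z_4$ for which $\delta(z_s,z_t)$ satisfies (1). Choose $z_5,\dots,z_r$ arbitrarily, and fix a tier $z_t'\ne z_t$ for each $t$.

Put terminal $t$ of every core in tier $z_t$. Let each wire $(i,t)$ take $2T$ steps that alternate between the tiers $z_t$ and $z'_t$, so that its hub lies in tier $z_t$. Order all positions by tier.

The distance between configurations is then (2), with $W_B=0$ and
$$\kappa_{st}=\delta(z_s,z_t)+u_s+u_t\quad(s\ne t),\qquad u_t=2T\,\delta(z_t,z'_t).$$
For a large constant $T$, this is a switch by Lemma C.4. The optimum is $O(N)$, so Lemmas C.1 and C.5 exclude a PTAS unless P = NP. ∎
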